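# Optimal precision for GANs whose modes touch

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the precision of Lipschitz generators assume that the modes of the target are a positive distance apart. We determine what remains of these bounds when modes may touch. Suppose that a ball of radius $\rho$ centered on the support meets at most $k$ modes. Consider an $L$-Lipschitz generator with Gaussian latent space that gives each mode probability at most $1/m$, and let $\varepsilon=\rho/L\le1$. Once $m\varepsilon^{k-1}$ exceeds a constant depending on $k$, we prove that the generator misses the support with probability at least of order
$$\min\Big\{1,\ \varepsilon\sqrt{\log(m\varepsilon^{k-1})}\Big\}^{k},$$
in every latent dimension. Suitable targets and generators attain this rate up to a factor depending only on $k$. When $k\ge2$ and $m\varepsilon^{k-1}$ is small, precision one is possible. The result is a Gaussian isoperimetric inequality for the junctions where $k+1$ cells of a partition meet. For large $m$ and $m^{-1/(2k)}\le\varepsilon\le(\log m)^{-1/2}$, it shows that the simplicial cluster minimizes the measure of the $\varepsilon$-junctions, again up to a factor depending only on $k$.

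## 1 Introduction

A continuous generator that covers several separated modes must cross the gaps between them. Issenhuth et al. (2022, 2023) measure the cost of these crossings by the boundary of a latent partition. For $m$ balanced modes, they obtain a loss of precision of order at least $\varepsilon\sqrt{\log m}$ when this quantity is small, where $\varepsilon$ is the gap divided by the Lipschitz constant. They then build a generator on the simplicial cluster of Milman and Neeman (2022). They observe that its errors are blends: it mixes two modes near a wall of the cluster, and more modes only where more cells meet.

This observation suggests a way to improve on their bound. If blends of two modes count as realistic, as when one class deforms continuously into another, then the support is connected and walls cost nothing. Only the places where three cells meet remain costly. How much precision can be gained, and is the simplicial cluster still the right geometry?

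Perimeter inequalities do not answer these questions. Parallel slabs split the Gaussian space into any number of equal cells without a single triple point. Any obstruction must therefore depend on both the number of cells and the scale $\varepsilon$.

Our contributions are as follows, with $q=m\varepsilon^{k-1}$ and $\varepsilon\le1$.

- We weaken disconnectedness to the condition that modes meet at most $k$ at a time. For $q\ge(6k)^{4k}$, the loss of precision is at least of order $\min\{1,\varepsilon\sqrt{\log q}\}^k$. The constants are explicit and depend only on $k$.
- We construct targets and generators that attain this order throughout that range. For $k\ge2$ and $q\le k^{1-k}$, we construct examples with no loss.
- For large $m$ and $m^{-1/(2k)}\le\varepsilon\le(\log m)^{-1/2}$, we show that the simplicial cluster has the optimal order. A single generator, independent of $k$, then has the optimal order when blends of at most $k$ out of $m$ equidistant points are accepted.

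The case $k=1$ is the known $\sqrt{\log m}$ law. To our knowledge, the lower bound is new for every $k\ge2$.

## 2 Related Work

### 2.1 Notation

**Data.** The target $\mu_\star$ is a probability measure on $\mathbb R^D$ with support $S_{\mu_\star}$. The norm $|\cdot|$ is Euclidean, and $B(x,r)$ is the open ball.

**Generative model.** The latent law $\gamma$ is standard Gaussian on $\mathbb R^d$, with density $\varphi$. We write $\Phi$ for the one-dimensional Gaussian distribution function and $\mathcal G_L$ for the $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^D$. Following Sajjadi et al. (2018), precision and recall are
$$\alpha_G=G_\sharp\gamma(S_{\mu_\star}),\qquad \beta_G=\mu_\star(S_{G_\sharp\gamma}).$$

### 2.2 GANs and disconnected distributions

Khayatkhoei et al. (2018) described the conflict between continuity and disconnected support. Tanielian et al. (2020) and Salmona et al. (2022) quantified it with the Gaussian isoperimetric inequality, which Tam et al. (2026) also use to bound generator gradients from below.

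Issenhuth et al. (2022, 2023) rely on two results about partitions into $m$ equal cells. In dimension at least $m-1$, the least perimeter has order $\sqrt{\log m}$ (Schechtman, 2012) and is attained by the simplicial cluster (Milman and Neeman, 2022). These tools all concern codimension one.

### 2.3 Isoperimetry in higher codimension

The closest geometric results are waist inequalities. Gromov (2003) proved that a continuous map from Gaussian space to $\mathbb R^k$ has a fiber whose neighborhoods are as large as those of a subspace of codimension $k$. Karasev (2013) and Matdinov (2013) proved that a $k$-coloring of a grid of mesh $\varepsilon$ in the cube has a monochromatic component of volume at least $c\varepsilon^{k-1}$. Our threshold has the same exponent. For suitable covers of the cube, Akopyan et al. (2016, Section 7) find one intersection of Hausdorff measure at least $c$.

In the last three works, $c$ depends on the dimension. All four find one large fiber, component or intersection. We need a dimension-free bound on the total size of many small junctions, and it must grow with the number of cells.

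Our proof borrows several ideas. Eliminating junctions by successive fillings is due to Gromov (1983, 2010), and was applied to covers by Karasev (2013). Deducing a filling inequality from a mean curvature estimate is the method of Almgren (1986). For smooth compact submanifolds, Lemma 2 below follows from the logarithmic Sobolev inequality of Brendle (2022). We prove it for currents by adapting the Fisher information estimate of Ledoux et al. (2015).

## 3 Optimal precision with touching modes

Throughout, $k\ge1$ is an integer and $m\ge1$.

**Assumption 1.** The support $S_{\mu_\star}$ is a disjoint union of nonempty Borel sets $M_1,\dots,M_n$, called modes. For some $\rho>0$, every ball $B(x,\rho)$ with $x\in S_{\mu_\star}$ meets at most $k$ modes.

For $k=1$, the modes are at least $\rho$ apart. For $k\ge2$, the support may be connected. There is no restriction on the shape or dimension of a mode, or on its number of neighbors.

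### 3.1 Precision and junctions in the latent space

**Definition 1.** A generator $G$ is *$m$-balanced* if $G_\sharp\gamma(M_i)\le1/m$ for every $i$.

This includes the well-balanced generators of Issenhuth et al. on $m$ modes. Their $\varepsilon$-boundary corresponds to $k=1$ in the next definition.

**Definition 2.** For a finite Borel partition $\mathcal A$ of $\mathbb R^d$, the *$\varepsilon$-junction of order $k$* is
$$\partial_k^\varepsilon\mathcal A=\{z:\ B(z,\varepsilon)\text{ meets at least }k+1\text{ cells of }\mathcal A\}.$$
Let $J_k(m,\varepsilon)$ be the infimum of $\gamma(\partial_k^\varepsilon\mathcal A)$ over all $d$ and all such partitions with cells of measure at most $1/m$.

**Lemma 1.** *Suppose the cells of $\mathcal A$ have measure at most $1/m$ and $\partial_k^\varepsilon\mathcal A\ne\mathbb R^d$. For every $L>0$, there is a target satisfying Assumption 1 with $\rho=L\varepsilon$ for which $G(z)=Lz$ is $m$-balanced, $\beta_G=1$, and $\alpha_G=1-\gamma(\partial_k^\varepsilon\mathcal A)$.*

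Indeed, the junction is open, so $L(\mathbb R^d\setminus\partial_k^\varepsilon\mathcal A)$ is the support of a probability measure. Take as modes the nonempty sets $L(A\setminus\partial_k^\varepsilon\mathcal A)$, for $A\in\mathcal A$.

### 3.2 Optimality in GANs

For $0<\varepsilon\le1$, set
$$q=m\varepsilon^{k-1},\qquad \eta=\min\{1,\varepsilon\sqrt{\log q}\}\quad\text{when }q\ge1 .$$
The following results are proved in the Appendix.

**Maximal precision.** The first result holds for all dimensions $d$ and $D$, and needs no assumption on recall.

**Theorem 1.** *Suppose Assumption 1 holds, $\varepsilon=\rho/L\le1$, and $q\ge(6k)^{4k}$. Every $m$-balanced $G\in\mathcal G_L$ satisfies*
$$\alpha_G\le1-\Big(\frac{\eta}{70k^2}\Big)^k .$$

**Optimal precision.** The second result shows that the rate and the threshold have the right order for each $k$.

**Theorem 2.** *Let $0<\varepsilon\le1$.*

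1. *If $q\ge(6k)^{4k}$, then*
$$\Big(\frac{\eta}{70k^2}\Big)^k\le J_k(m,\varepsilon)\le(110\,k\,\eta)^k .$$
2. *If $k\ge2$ and $q\le k^{1-k}$, then $J_k(m,\varepsilon)=0$.*

*In both cases, for every $L>0$, some target satisfying Assumption 1 with $\rho=L\varepsilon$ admits an $m$-balanced $G\in\mathcal G_L$, in a suitable latent dimension, with $\beta_G=1$ and with $1-\alpha_G$ at most the stated upper bound.*

For $k\ge2$, the least Lipschitz constant that allows precision one on some such target therefore has order $\rho\,m^{1/(k-1)}$, for large $m$.

**Simplicial clusters.** Let $\mathcal A^\star$ partition $\mathbb R^m$ according to the largest coordinate. Let $\Sigma_k$ be the set of probability vectors in $\mathbb R^m$ with at most $k$ nonzero entries. These are the blends of at most $k$ out of $m$ equidistant points. Divide $\Sigma_k$ into $m$ modes according to the largest entry. In both cases, break ties by index.

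Finally, let $G^\star(z)$ be the Euclidean projection of $Lz$ onto the probability simplex. This is the sparsemax map of Martins and Astudillo (2016).

**Corollary 1.** *Let $m\ge(6k)^{8k}$ be an integer, and let $m^{-1/(2k)}\le\varepsilon\le(\log m)^{-1/2}$.*

1. *For every partition $\mathcal A$ of any Gaussian space into $m$ cells of equal measure,*
$$\gamma(\partial_k^\varepsilon\mathcal A)\ge\Big(\frac{\varepsilon\sqrt{\log m}}{100k^2}\Big)^k,\qquad\text{while}\qquad\gamma(\partial_k^\varepsilon\mathcal A^\star)\le2\big(5\varepsilon\sqrt{\log m}\big)^k .$$
2. *Let $S_{\mu_\star}=\Sigma_k$ and $L=1/(k\varepsilon)$. Then $G^\star\in\mathcal G_L$ is $m$-balanced and has recall one. For every $m$-balanced $G\in\mathcal G_L$, in any latent dimension,*
$$1-\alpha_G\ge\Big(\frac{\sqrt{\log m}}{100k^3L}\Big)^k,\qquad\text{while}\qquad1-\alpha_{G^\star}\le2\Big(\frac{3\sqrt{\log m}}{L}\Big)^k .$$

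In this range, accepting blends of two modes squares the order of the optimal loss, and accepting blends of three cubes it.

## 4 Understanding the latent space

Theorem 1 reduces to a statement about covers by many small sets and one exceptional set.

**Proposition 1.** *Let $1\le\Lambda\le K$ and $R=3kK$. Let $g_0,\dots,g_N:\mathbb R^d\to[0,\infty)$ be $K$-Lipschitz, with $\max_vg_v\ge1$ everywhere, and put $U_v=\{g_v>0\}$. Suppose that no point lies in more than $k$ of $U_1,\dots,U_N$. Suppose also that $\gamma(U_v)\le p$ for $v\ge1$, where*
$$(k+2)(2\pi)^{k/2}R^{k-1}p\le e^{-\Lambda^2}.\tag{1}$$
*Then $\gamma(U_0)\ge\frac12(\Lambda/R)^k$.*

Here is an outline. We turn the cover into a partition whose faces have codimension at most $k$. The thresholds that define this partition are treated as additional Gaussian coordinates. This bounds the faces of all cells at once, and costs nothing because the other estimates are dimension-free.

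We then remove the faces by filling them, starting from the highest codimension. Every face of positive codimension belongs to a small cell, and a small cycle has a filling that is smaller by a factor $\Lambda$. After $k$ rounds, each cell has become an integer multiple of the whole space. For the small cells this integer is zero, so for the exceptional cell it is nonzero. Tracing its mass back through the $k$ rounds gives the factor $\Lambda^k$.

## 5 Conclusion

The $\sqrt{\log m}$ law for disconnected targets is the first of a family. When modes meet at most $k$ at a time and $q$ is large, the best possible loss over such targets has order $\min\{1,\varepsilon\sqrt{\log q}\}^k$. In the range of Corollary 1, the simplicial cluster has this order for junctions as well as for walls.

**Limitations.** Our bounds on $J_k^{1/k}$ differ by a factor of order $k^3$, and we do not identify exact minimizers. The window $k^{1-k}<q<(6k)^{4k}$ is not covered, and its upper end is large compared with usual numbers of classes. The matching examples use particular targets and a large latent dimension. We do not study training.

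## References

A. Akopyan, A. Hubard, and R. Karasev. Lower and upper bounds for the waists of different spaces. arXiv:1612.06926, 2016.

F. Almgren. Optimal isoperimetric inequalities. *Indiana Univ. Math. J.*, 35, 1986.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. *Comm. Pure Appl. Math.*, 75, 2022.

M. Gromov. Filling Riemannian manifolds. *J. Differential Geom.*, 18, 1983.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

M. Gromov. Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.*, 20, 2010.

T. Issenhuth, U. Tanielian, J. Mary, and D. Picard. Optimal precision for GANs. arXiv:2207.10541, 2022. Revised as: Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.

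R. Karasev. An analogue of Gromov's waist theorem for coloring the cube. *Discrete Comput. Geom.*, 49, 2013.

M. Khayatkhoei, M. Singh, and A. Elgammal. Disconnected manifold learning for generative adversarial networks. *NeurIPS*, 2018.

M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 25, 2015.

A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.

M. Matdinov. Size of components of a cube coloring. *Discrete Comput. Geom.*, 50, 2013.

E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 195, 2022.

M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, and S. Gelly. Assessing generative models via precision and recall. *NeurIPS*, 2018.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

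G. Schechtman. Approximate Gaussian isoperimetry for k sets. In *Geometric Aspects of Functional Analysis*. Springer, 2012.

L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

## A Technical results

### A.1 Filling small cycles

A *chain of codimension $j$* in $\mathbb R^d$ is an integer multiplicity rectifiable $(d-j)$-current $T$ with finite Gaussian mass
$$|T|_\gamma=\int\varphi\,d\|T\|.$$
It is a *cycle* if $\partial T=0$. Supports need not be compact. A *test field* is a smooth compactly supported vector field. We use the following standard facts from Simon (1983).

- **Compactness (27.3).** A sequence of integer multiplicity currents with locally bounded masses and boundary masses has a subsequence converging weakly to an integer multiplicity current. The Gaussian mass is lower semicontinuous under this convergence, being a supremum of evaluations on test forms.
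- **Homotopy (26.22).** If $Z$ is a cycle and $\psi:[0,s]\times\mathbb R^d\to\mathbb R^d$ is smooth and proper, then $\partial\psi_\sharp([0,s]\times Z)=(\psi_s)_\sharp Z-(\psi_0)_\sharp Z$.
- **Constancy (26.27).** A cycle of codimension zero is an integer multiple of $\mathbb R^d$.
- **Tangent planes (11.6).** For $\|Z\|$-almost every $x$, the measures $A\mapsto r^{j-d}\|Z\|(x+rA)$ converge vaguely as $r\to0$ to a positive integer multiple of Lebesgue measure on a subspace of codimension $j$. We write $P(x)$ for the orthogonal projection onto this subspace.
- **Monotonicity (17.6).** Suppose $\int\operatorname{tr}(PD\xi)\,d\|Z\|=-\int H\cdot\xi\,d\|Z\|$ for all test fields, and $|H|\le A$ on $B(x,1)$. Then $e^{Ar}r^{j-d}\|Z\|(B(x,r))$ is nondecreasing for $0<r<1$.

For $\Lambda>0$, put
$$\theta_j(\Lambda)=(2\pi)^{-j/2}e^{-\Lambda^2/2}.$$
This is the Gaussian mass of an affine subspace of codimension $j$ at distance $\Lambda$ from the origin.

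**Lemma 2.** *Let $Z\ne0$ be a chain of codimension $j$, with $1\le j<d$. Suppose that every test field satisfies*
$$\Big|\int\big(\operatorname{tr}(PD\xi)-x\cdot\xi\big)\varphi\,d\|Z\|\Big|\le\Lambda\int|\xi|\,\varphi\,d\|Z\|.\tag{2}$$
*Then $|Z|_\gamma\ge\theta_j(\Lambda)$.*

*Proof.* Let $\kappa=|Z|_\gamma$, let $X$ have law $\varphi\|Z\|/\kappa$, and put $Q=I-P$. By (2) and $L^1$ duality, there is a measurable field $h$ with $|h|\le\Lambda$ such that
$$\mathbb E[X\cdot\xi(X)]=\mathbb E\big[\operatorname{tr}(PD\xi)(X)+h(X)\cdot\xi(X)\big].\tag{3}$$
Take $\xi(x)=\chi(x)x$, where $0\le\chi\le1$ is a radially nonincreasing cutoff. Then $\operatorname{tr}(PD\xi)\le d$, so
$$\mathbb E[\chi|X|^2]\le d+\Lambda\,\mathbb E[\chi|X|^2]^{1/2}.$$
Letting $\chi\uparrow1$ gives $\mathbb E|X|^2<\infty$.

Let $W\sim\gamma$ be independent of $X$. For $t>0$, set $a=e^{-t}$, $b=\sqrt{1-a^2}$ and $X_t=aX+bW$. Let $u_t$ be the density of $X_t$ with respect to $\gamma$, which is smooth and positive. We estimate its entropy in two ways.

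*Upper estimate.* In the next display, $\xi$ and its derivatives are evaluated at $X_t$, and $P,Q,h$ at $X$. Apply (3) conditionally on $W$, and Gaussian integration by parts conditionally on $X$:
$$\begin{aligned}
\mathbb E[\nabla\log u_t(X_t)\cdot\xi]
&=\mathbb E[X_t\cdot\xi-\operatorname{div}\xi]\\
&=\mathbb E[a^2\operatorname{tr}(PD\xi)+a\,h\cdot\xi+(b^2-1)\operatorname{div}\xi]\\
&=\mathbb E[a\,h\cdot\xi-a^2\operatorname{tr}(QD\xi)]\\
&=\mathbb E\big[(ah-a^2b^{-1}QW)\cdot\xi\big].
\end{aligned}$$
Thus $\nabla\log u_t(X_t)=\mathbb E[ah-a^2b^{-1}QW\mid X_t]$. Since $W$ is centered and independent of $X$, and $Q$ has rank $j$,
$$\mathbb E|\nabla\log u_t(X_t)|^2\le a^2\Lambda^2+ja^4/b^2 .$$

De Bruijn's identity (Bakry et al., 2014, Section 5.2) states that the left side is minus the time derivative of $\mathbb E\log u_t(X_t)$. By convexity, this entropy is at most $\frac12(a^2\mathbb E|X|^2-da^2-d\log b^2)$. It is therefore finite and tends to zero as $t\to\infty$. Integrating from $t$ to $\infty$ gives
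$$\mathbb E\log u_t(X_t)\le\tfrac12a^2\Lambda^2-\tfrac j2(a^2+\log b^2),$$
that is,
$$\mathbb E\log\big(b^ju_t(X_t)\big)\le\tfrac12a^2(\Lambda^2-j).\tag{4}$$

*Lower estimate.* By the definition of $u_t$,
$$b^ju_t(ax+bw)=\frac{b^{j-d}}{\kappa}\int\varphi\Big(w-a\,\frac{x'-x}{b}\Big)\frac{\varphi(x')}{\varphi(ax+bw)}\,d\|Z\|(x').\tag{5}$$
As a function of $y=(x'-x)/b$, the integrand is nonnegative and converges locally uniformly to $\varphi(w-y)$ as $t\to0$. The existence of tangent planes gives, almost surely,
$$\liminf_{t\to0}b^ju_t(X_t)\ge\kappa^{-1}(2\pi)^{-j/2}e^{-|Q(X)W|^2/2}.$$

To use Fatou's lemma we need an integrable lower bound. Applying (3) to $\xi/\varphi$ shows that the monotonicity formula holds with $H=h-Qx$, and $|H|\le\Lambda+|x|$. Hence, for almost every $x$ and all $0<b<1$,
$$\|Z\|(B(x,b))\ge c\,b^{d-j}e^{-\Lambda-|x|-1},$$
where $c$ is the volume of the unit ball of $\mathbb R^{d-j}$. Restricting (5) to this ball yields
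$$\log\big(b^ju_t(X_t)\big)\ge-C(1+|X|^2+|W|^2),$$
with $C$ independent of $t$. Fatou's lemma and (4) now give
$$-\log\kappa-\tfrac j2\log(2\pi)-\tfrac j2\le\tfrac12(\Lambda^2-j).$$
This is the claim. ∎

**Lemma 3.** *Let $T$ be a cycle of codimension $j$, with $1\le j<d$. Suppose either that*

- *(a) $|T|_\gamma<\theta_j(\Lambda)$, or that*
- *(b) $T=\partial F_0$ for a chain $F_0$ with $\Lambda|F_0|_\gamma<\theta_j(\Lambda)$.*

*Then $T=\partial F$ for a chain with $|F|_\gamma\le|T|_\gamma/\Lambda$. In case (b), this chain also satisfies $|F|_\gamma\le|F_0|_\gamma$.*

*Proof.* Minimize
$$\mathcal E(F)=|T-\partial F|_\gamma+\Lambda|F|_\gamma$$
over chains $F$ of codimension $j-1$ whose boundary is a chain. Since $\varphi$ is bounded below on compact sets, compactness applies to a minimizing sequence and to its boundaries. Lower semicontinuity gives a minimizer $F$. Put $Z=T-\partial F$. Comparison with $0$ or with $F_0$ gives $|Z|_\gamma<\theta_j(\Lambda)$.

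For a test field $\xi$, set $\psi_r(x)=x+r\xi(x)$ and $Y_s=\psi_\sharp([0,s]\times Z)$. The homotopy formula gives $T-\partial(F-Y_s)=(\psi_s)_\sharp Z$. As $s\downarrow0$, the area formula gives
$$|Y_s|_\gamma\le s\int|\xi|\varphi\,d\|Z\|+o(s),$$
$$|(\psi_s)_\sharp Z|_\gamma=|Z|_\gamma+s\int\big(\operatorname{tr}(PD\xi)-x\cdot\xi\big)\varphi\,d\|Z\|+o(s).$$
The inequality $\mathcal E(F)\le\mathcal E(F-Y_s)$, applied to $\xi$ and $-\xi$, yields (2). Lemma 2 forces $Z=0$.

Finally, $\Lambda|F|_\gamma=\mathcal E(F)\le\mathcal E(0)=|T|_\gamma$. In case (b), also $\mathcal E(F)\le\mathcal E(F_0)=\Lambda|F_0|_\gamma$. ∎

### A.2 Proof of Proposition 1

By adding zero functions, assume $N\ge k$. Replace $g_v$ by the convolution of $\frac54(g_v-\frac1{10})_+$ with a smooth probability density supported in $B(0,\frac1{10K})$. The new functions are smooth and $\frac54K$-Lipschitz, and their maximum is still at least one. Each vanishes outside the original set $U_v$, whose name we keep.

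Put $\theta=\theta_k(\Lambda)$. Since $\Lambda<e^{\Lambda^2/2}$, condition (1) implies
$$\Lambda(k+2)R^{k-1}p<\theta<1.\tag{6}$$

**Step 1: a partition and its faces.** For a nonempty tuple $\sigma$ of distinct indices in $\{0,\dots,N\}$, let
$$C_\sigma=\{y\in\mathbb R^{N+1}:\ y_v=\max_wy_w\text{ for every }v\in\sigma\}.$$
This convex cone has codimension $|\sigma|-1$, and its facets are the $C_{v\sigma}$ with $v\notin\sigma$. Orient each $C_v$ as the ambient space. Recursively, orient $C_{v\sigma}$ as part of the boundary of $C_\sigma$. The identities $\partial\sum_vC_v=0$ and $\partial\partial=0$ show that $C_\sigma$ is antisymmetric in the entries of $\sigma$. Here and below, tuples with repeated entries index the zero chain.

The map
$$\Psi(z,\zeta)=\big(z,\ (g_v(z)-\Phi(\zeta_v))_{0\le v\le N}\big)$$
is a diffeomorphism from $\mathbb R^d\times\mathbb R^{N+1}$ onto an open set. Let $T_\sigma$ be the oriented preimage of $\mathbb R^d\times C_\sigma$. We work in the Gaussian space $\mathbb R^{d+N+1}$, whose dimension exceeds $k$. There,
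$$\partial T_\sigma=\sum_vT_{v\sigma},\qquad\sum_vT_v=\pm\,\mathbb R^{d+N+1}.\tag{7}$$
The maximum of $g_v(z)-\Phi(\zeta_v)$ over $v$ is always positive. So every point $(z,\zeta)$ of $T_\sigma$ has $z\in U_\sigma:=\bigcap_{v\in\sigma}U_v$. In particular, $T_\sigma=0$ if $\sigma$ has more than $k$ nonzero entries.

**Step 2: masses.** Let $\sigma=(v_0,\dots,v_j)$. The face $T_\sigma$ lies in the graph
$$\zeta_{v_l}=\Phi^{-1}\big(g_{v_l}(z)-g_{v_0}(z)+\Phi(\zeta_{v_0})\big),\qquad1\le l\le j,$$
over the remaining variables. By Hadamard's inequality, its area element is at most $\prod_l(1+|\nabla\zeta_{v_l}|^2)^{1/2}$. Moreover,
$$\Phi'(\zeta_{v_l})^2\big(1+|\nabla\zeta_{v_l}|^2\big)\le\Phi'(\zeta_{v_l})^2+(\tfrac52K)^2+\Phi'(\zeta_{v_0})^2\le9K^2 .$$
The Gaussian density is $\prod_{l=1}^j\Phi'(\zeta_{v_l})$ times the density of the remaining variables. Therefore
$$|T_\sigma|_\gamma\le(3K)^j\gamma(U_\sigma).$$

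Let $a_j(v)$ be $j!$ times the sum of $|T_\sigma|_\gamma$ over the unordered $(j+1)$-sets $\sigma$ containing $v$. A point of $U_v$ lies in at most $k$ other sets of the cover, so
$$a_j(v)\le j!\binom kj(3K)^j\gamma(U_v)\le R^j\gamma(U_v).\tag{8}$$

**Step 3: successive fillings.** We construct antisymmetric chains $F_\sigma$, for $|\sigma|\ge2$, by descending induction on $j=|\sigma|-1$. With
$$Z_\sigma:=T_\sigma-\sum_vF_{v\sigma},$$
they will satisfy
$$\partial F_\sigma=Z_\sigma,\qquad|F_\sigma|_\gamma\le|Z_\sigma|_\gamma/\Lambda.\tag{9}$$
It suffices to construct them for increasing tuples. For $j>k$, take $F_\sigma=0$.

Once (9) holds for longer tuples, $Z_\sigma$ is a cycle, since (7) and antisymmetry give
$$\partial Z_\sigma=\sum_v(T_{v\sigma}-Z_{v\sigma})=\sum_{v,w}F_{wv\sigma}=0 .$$
Define $b_j(v)$ and $c_j(v)$ like $a_j(v)$, with $Z$ and $F$ respectively in place of $T$. A $(j+2)$-set containing $v$ has $j+1$ subsets of size $j+1$ containing $v$. Hence
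$$b_j(v)\le a_j(v)+c_{j+1}(v),\qquad c_{j+1}(v)\le b_{j+1}(v)/\Lambda.\tag{10}$$

*Level $j=k$.* Only tuples $0\sigma$, where $\sigma$ consists of $k$ nonzero indices, can give nonzero cycles. For these, $Z_{0\sigma}=T_{0\sigma}=\partial T_\sigma$. By (6) and (8),
$$\Lambda|T_\sigma|_\gamma\le\Lambda R^{k-1}p<\theta.$$
Lemma 3(b) provides $F_{0\sigma}$ satisfying (9) and $|F_{0\sigma}|_\gamma\le|T_\sigma|_\gamma$. Take the other fillings at this level to be zero. For $v\ge1$, we get $c_k(v)\le k\,a_{k-1}(v)\le kR^{k-1}p$.

*Levels $j<k$.* Suppose all higher levels have been constructed. For $v\ge1$, iterate (10), using $\Lambda\ge1$ and $R\ge3$:
$$b_j(v)\le\sum_{i=j}^{k-1}R^ip+kR^{k-1}p\le(k+2)R^{k-1}p<\theta.\tag{11}$$
If $j\ge1$, every $(j+1)$-set $\sigma$ contains a nonzero index. Thus $|Z_\sigma|_\gamma<\theta\le\theta_j(\Lambda)$, and Lemma 3(a) provides $F_\sigma$. This completes the induction.

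**Step 4: codimension zero.** By constancy, each $Z_v$ is an integer multiple of the whole space. For $v\ge1$, inequality (11) gives $|Z_v|_\gamma<1$, so $Z_v=0$. Antisymmetry gives $\sum_vZ_v=\sum_vT_v$, so $|Z_0|_\gamma=1$ by (7). Using (8), (10) and $R/\Lambda\ge3$,
$$1=b_0(0)\le\sum_{j=0}^k\frac{a_j(0)}{\Lambda^j}\le2\Big(\frac R\Lambda\Big)^k\gamma(U_0).\qquad∎$$

### A.3 Proof of Theorem 1

If $n\le k$, then $\alpha_G\le k/m\le1/2$, because $m\ge q\ge2k$. So assume $n>k$. Let $O=\{z:G(z)\notin S_{\mu_\star}\}$ and $\delta=\gamma(O)=1-\alpha_G$.

Put $r_i(z)=\operatorname{dist}(G(z),M_i)/\rho$, and let $r_{(1)}\le\dots\le r_{(n)}$ be the sorted values. For $I\subset\{1,\dots,n\}$ with $1\le|I|\le k$, define
$$f_I=\Big(\min_{i\notin I}r_i-\max_{i\in I}r_i\Big)_+,\qquad f_*=\big(1-r_{(k+1)}+r_{(1)}\big)_+ .$$
These functions are $(2/\varepsilon)$-Lipschitz. At each point and for each $l\le k$, at most one $f_I$ with $|I|=l$ is positive, and
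$$\sum_{|I|=l}f_I=r_{(l+1)}-r_{(l)}.$$
Thus $f_*+\sum_If_I\ge1$, and this sum has at most $k+1$ nonzero terms.

Outside $O$, Assumption 1 gives $r_{(1)}=0$ and $r_{(k+1)}\ge1$, so $f_*=0$. Also, if $z\notin O$ and $f_I(z)>0$, then $r_i(z)>0$ for all $i\notin I$, so $G(z)\in\bigcup_{i\in I}M_i$. Since $G$ is $m$-balanced,
$$\gamma(\{f_I>0\}\setminus O)\le k/m.$$

Call $I$ *heavy* if $\gamma(\{f_I>0\}\cap O)>k/m$. Let $g_0$ be $k+1$ times the maximum of $f_*$ and the heavy $f_I$. Let $g_1,\dots,g_N$ list the remaining functions $(k+1)f_I$. These satisfy the covering hypotheses of Proposition 1 with
$$K=4k/\varepsilon,\qquad R=12k^2/\varepsilon,\qquad p=2k/m.$$
For heavy $I$, the set $\{f_I>0\}$ has more mass inside $O$ than outside. At most $k$ of these sets contain any point. Therefore
$$\gamma(U_0)\le\delta+\sum_{I\text{ heavy}}\gamma(\{f_I>0\}\cap O)\le(k+1)\delta .$$

Take $\Lambda=\min\{1/\varepsilon,\sqrt{(\log q)/2}\}$. Then $1\le\Lambda\le K$ and $\varepsilon\Lambda\ge\eta/\sqrt2$. Since $2k(k+2)\le12k^2$, the left side of (1) is at most
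$$\frac{(12\sqrt{2\pi}\,k^2)^k}{q}\le\frac{(6k)^{2k}}q\le q^{-1/2}\le e^{-\Lambda^2}.$$
Proposition 1 and $2(k+1)\le4^k$ give
$$\delta\ge\frac1{2(k+1)}\Big(\frac{\varepsilon\Lambda}{12k^2}\Big)^k\ge\Big(\frac{\eta}{48\sqrt2\,k^2}\Big)^k\ge\Big(\frac\eta{70k^2}\Big)^k.\qquad∎$$

### A.4 Proof of Theorem 2

The lower bound follows from Theorem 1 and Lemma 1, and is trivial for a partition whose junction is the whole space. For the upper bounds we construct partitions. Lemma 1 then supplies the targets and generators.

Write $z_{[1]}\ge\dots\ge z_{[d]}$ for the sorted coordinates of $z$.

**Lemma 4.** *For $z\sim\gamma$ and $1\le l<d$, the vector $(z_{[i]}-z_{[l+1]})_{i\le l}$ has density at most $2\,l!\,(3\sqrt{\log d})^l$. Consequently, for $r>0$,*
$$\gamma\big(z_{[1]}-z_{[l+1]}\le r\big)\le2\big(3r\sqrt{\log d}\big)^l .$$

*Proof.* Given $z_{[l+1]}=s$, the top $l$ coordinates are the sorted values of $l$ independent Gaussians conditioned to exceed $s$. By the Mills ratio bound, each of these has density at most $1+s_+$. The required density is therefore at most $l!\,\mathbb E(1+(z_{[l+1]})_+)^l$.

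Set $Y=(z_{[l+1]}-\sqrt{2\log d})_+$ and $A=1+\sqrt{2\log d}$, so that $2\le A\le3\sqrt{\log d}$. For $x\ge0$, a union bound gives
$$\mathbb P(Y>x)\le\big(d\,e^{-(\sqrt{2\log d}+x)^2/2}\big)^{l+1}\le e^{-(l+1)x}.$$
Hence $\mathbb E(A+Y)^l\le A^l\,\mathbb Ee^{lY/2}\le2A^l$, which proves the first claim. The second follows because the decreasing vectors in $[0,r]^l$ have volume $r^l/l!$. ∎

**Labeling sparse vectors.** We use the classical shifted grids of dimension theory. Fix $h>0$. For $i\in\mathbb Z$, give the threshold $h(i+\frac12)$ the color $i\bmod k$. The thresholds of one color divide space into cubes of side $kh$.

A real number is at distance less than $h/2$ from at most one threshold, and zero is at such a distance from none. So if $y$ has at most $k-1$ nonzero coordinates, some color has all its thresholds at distance at least $h/2$ from every coordinate of $y$. Label $y$ by the first such color and by the cube of that color containing $y$.

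Two vectors with the same color and different cubes are at sup-distance at least $h$. Therefore
$$\text{a set whose pairwise sup-distances are less than }h\text{ carries at most }k\text{ labels.}\tag{12}$$

The constructions below give countably many cells, each of measure at most $1/m$. To obtain a finite partition, merge all but finitely many into one cell of measure at most $1/m$. Merging cannot enlarge the junction.

**Part 2.** Partition $\mathbb R^{k-1}$ by labels, with $h=2\varepsilon$. By (12), the junction is empty. Each cell has measure at most
$$(kh/\sqrt{2\pi})^{k-1}\le(k\varepsilon)^{k-1}\le1/m.$$

**Upper bound in part 1.** Take $d=\lceil q^4\rceil$ and $h=4\varepsilon$. Define $y_i(z)=(z_i-z_{[k]})_+$. The vector $y(z)$ has at most $k-1$ nonzero coordinates, and $\|y(z)-y(z')\|_\infty\le2|z-z'|$.

Partition $\mathbb R^d$ by the label of $y(z)$. Call a label *central* if its cube contains the origin. Subdivide each cell with a central label according to the set $I(z)$ of indices of the $k$ largest coordinates, breaking ties by index.

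*Measure of a cell.* Each cell has an index $i$ that belongs to $I(z)$ throughout the cell. For central labels this holds by construction. For any other label, some side of the cube avoids zero, and the corresponding $y_i$ is positive.

On each cell, the vector $(z_{[l]}-z_{[k]})_{l<k}$ also stays in a cube of side $kh$, since it lists the $k-1$ largest coordinates of $y$. The ranks of Gaussian coordinates are independent of their sorted values, and $\mathbb P(i\in I(z))=k/d$. By Lemma 4 (or directly, if $k=1$), the measure of the cell is at most
$$\frac{2\,k!}{d}\big(12k\varepsilon\sqrt{\log d}\big)^{k-1}\le\frac{12^kk^{5k/2}\varepsilon^{k-1}}{\sqrt d}\le\frac{q\,\varepsilon^{k-1}}{q^2}=\frac1m .$$
The first inequality uses $1\le\log d\le k\,d^{1/k}$.

*Measure of the junction.* Suppose $B(z,\varepsilon)$ meets $k+1$ cells. By (12), it contains two points with the same central label and different sets $I$. At either point, the largest coordinate exceeds the $k$th largest by at most $kh$. Somewhere on the segment joining them, the $k$th and $(k+1)$th largest coordinates are equal. Hence
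$$z_{[1]}-z_{[k+1]}\le(kh+2\varepsilon)+2\varepsilon\le8k\varepsilon .$$
In particular, the junction is not the whole space. By Lemma 4 and $\log d\le5\log q$, its measure is at most
$$2\big(24\sqrt5\,k\varepsilon\sqrt{\log q}\big)^k\le\big(110\,k\varepsilon\sqrt{\log q}\big)^k .$$
The measure is also at most one, so it is at most $(110k\eta)^k$. ∎

### A.5 Proof of Corollary 1

The hypotheses give $(6k)^{4k}\le\sqrt m\le q\le m$ and $\eta\ge\varepsilon\sqrt{(\log m)/2}$. Since $70\sqrt2<100$, the lower bound in part 1 follows from Theorem 2.

If $B(z,\varepsilon)$ meets the $i$th cell of $\mathcal A^\star$, then $z_{[1]}-z_i\le\sqrt2\varepsilon$. On $\partial_k^\varepsilon\mathcal A^\star$ we therefore have $z_{[1]}-z_{[k+1]}\le\sqrt2\varepsilon$. Lemma 4 gives the upper bound.

For part 2, every vector in the $i$th mode of $\Sigma_k$ has $i$th entry at least $1/k$. If $x\in\Sigma_k$ and $B(x,1/k)$ meets that mode, then $x_i>0$. So Assumption 1 holds with $\rho=1/k=L\varepsilon$, and Theorem 1 gives the lower bound.

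The map $G^\star$ is $L$-Lipschitz and onto the simplex, so its recall is one. It has the form $G^\star_i(z)=(Lz_i-\tau(z))_+$ for a scalar $\tau(z)$. If $G^\star(z)$ lies in the $i$th mode, then $z_i$ is a largest coordinate of $z$, so $G^\star$ is $m$-balanced. If $G^\star(z)\notin\Sigma_k$, then at least $k+1$ entries are positive, which forces $L(z_{[1]}-z_{[k+1]})\le1$. Lemma 4 with $r=1/L$ completes the proof. ∎
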